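# Collaborative Rotation Averaging with Spectral Sparsification: Global Convergence to Critical Points and Sharp Hessian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and How proved that their sparsified solver for multi-robot rotation averaging converges linearly under three conditions: small noise, a good initial guess, and a sparsification error of order at most the inverse condition number. For rotations in 3D, we add a second candidate step in which all variables turn about a common axis. This changes the communication cost by a constant factor. For arbitrary measurements, any initial guess and any sparsification parameter, the resulting method converges to a critical point, and for almost all measurements it does so linearly. This holds for the geodesic and chordal costs, with or without truncation. We also prove that the Hessian at every local minimizer is at most three times the graph Laplacian. If a chordal minimizer passes the standard duality certificate and its residuals are at most $\theta<60^\circ$, the Hessian lies between $\cos\theta-\frac12$ and $2$ times the Laplacian. All of these constants are sharp. At such certified minimizers we obtain a linear rate that is independent of the graph, on an explicit basin.

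## I. Introduction

Rotation averaging recovers $n$ orientations from noisy relative measurements on a graph. In multi-robot mapping the graph is divided among the robots, and a solver is judged by the number and size of the messages it needs.

Tian and How [1] keep both small by replacing the Hessian with the graph Laplacian $L$, and then replacing $L$ with a spectral approximation $\tilde L$ that is transmitted only once. Their main result [1, Theorem 3] gives local linear convergence with factor

$$2\sqrt{\kappa_H}\,c(\delta+\epsilon),\qquad c(x)=\sqrt{1+e^{2x}-2e^{-x}},\tag{1}$$

provided that this number is below one. Here $\delta$ and $\epsilon$ are the errors of the two replacements, and $\kappa_H\ge\lambda_n(L)/\lambda_2(L)$.

This guarantee has three limitations. The noise must be below an unspecified threshold. The initial guess must lie in an unspecified neighborhood of the optimum. Finally, since $c(x)^2\ge4x$, it requires $\delta+\epsilon<1/(16\kappa_H)$, whereas the experiments in [1] succeed with $\epsilon$ as large as $5$.

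We address these limitations through two observations. First, if every variable is turned about the same axis, the Laplacian gives an upper bound on the cost that holds for steps of any length. Second, the part of the Hessian caused by noncommutativity can be very positive in one direction only if it is very negative in another. Optimality limits the negative part, and hence also the positive part.

**Contributions.** All results are for $\mathrm{SO}(3)$ and a connected measurement graph.

- We give a solver with the communication order of [1] that converges to a critical point for all measurements, initial guesses and $\epsilon$. Convergence is linear for almost all measurements. Truncated least squares is included (Theorem 3(a),(b)).
- Near every nondegenerate local minimizer, we bound the rate without $\kappa_H$. Under the hypotheses of [1], the factor (1) improves to $e^{\delta+\epsilon}-1$ (Theorem 3(c)).
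- We prove sharp comparisons between the Hessian and the Laplacian that rest on optimality instead of small noise (Theorems 1 and 2).
- For the untruncated chordal cost we give an explicit basin. At certified minimizers with residuals at most $\theta<60^\circ$, the rate depends only on $\theta$ and $\epsilon$ (Theorem 3(d) and Corollary 1).

We do not claim convergence to a global minimizer from every initial guess. Even a noiseless cycle has non-optimal critical points, and the method does not leave them.

**Paper Organization.** Section II reviews earlier work, and Section III states the problem. Section IV gives the Hessian bounds. Section V presents the algorithm and the main theorem, and Section VI gives worst-case instances. Proofs are in the appendices.

### Notations and Preliminaries

**Graphs.** The graph $G=([n],\mathcal E)$ is connected, has $n\ge2$ vertices and weights $w_{ij}>0$, and may have parallel edges. Each edge has a fixed orientation. A *field* is a matrix $v\in\mathbb R^{n\times3}$ with rows $v_i^\top$, and $\mathcal H$ is the space of fields with $\sum_iv_i=0$. We write $|\cdot|$ for the Euclidean norm, and

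$$\|v\|_L^2=\sum_{(i,j)\in\mathcal E}w_{ij}|v_j-v_i|^2,\qquad \|g\|_{L^\dagger}^2=\operatorname{tr}(g^\top L^\dagger g).$$

The relation $\tilde L\approx_\epsilon L$ means $e^{-\epsilon}L\preceq\tilde L\preceq e^\epsilon L$. The *resistance diameter* is $\Omega=\max_{i,j}(e_i-e_j)^\top L^\dagger(e_i-e_j)$. By Cauchy–Schwarz in each coordinate, any function $y$ from the vertices to a Euclidean space satisfies

$$|y_i-y_j|\le\sqrt\Omega\,\|y\|_L.\tag{2}$$

**Rotations.** Let $[x]_\times y=x\times y$ and $\operatorname{Exp}(x)=\exp([x]_\times)$. The geodesic distance is $\mathbf d$. The map $\operatorname{Exp}$ is 1-Lipschitz, because its Jacobian is an average of rotations. For $R\in\mathrm{SO}(3)^n$, the point $v\oplus R$ has components $\operatorname{Exp}(v_i)R_i$. The orbit of $R$ under a common left rotation is $[R]$.

## II. Related Works

### A. Collaborative Optimization

Distributed solvers based on block coordinate descent [2], majorization [3] or lazy communication [4] have global first-order guarantees with sublinear rates. Li et al. [5] recently obtained a linear rate under a communication budget, for the problem of averaging a single rotation. To our knowledge, [1, Theorem 3] remains the best guarantee for rotation averaging with a fixed sparsified Laplacian.

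### B. Graph Structure in Rotation Averaging

Laplacian updates appear in [6], [7]. The Hessian was computed by Tron [8]. Wilson and Bindel [9] show that it is positive when the residuals are small compared with the algebraic connectivity. Eriksson et al. [10] prove strong duality under a condition of the same kind, using a certificate that also underlies [11]. Linear convergence of centralized power and gradient methods is known under noise bounds and suitable initialization [12]–[14]. Our lower bound on the Hessian uses the certificate itself, with no spectral margin and no measure of connectivity.

### C. Lattice Field Theory

Two of our ideas have precedents in physics. Updating all spins inside one circle subgroup is the XY embedding of multigrid Monte Carlo [15]. Here we use it to obtain a majorizer with a constant matrix. The Hessian also resembles the Faddeev–Popov operator, whose non-Laplacian part is traceless, a fact used to show that the Gribov region is bounded (see [16]). Lemma 1 is a quantitative relative of that argument.

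## III. Problem Formulation

### A. Rotation Averaging

Each edge carries a measurement $\tilde R_{ij}\in\mathrm{SO}(3)$ of $R_i^\top R_j$. We assume no noise model. Write the residual as

$$E_{ij}=R_j\tilde R_{ij}^\top R_i^\top=\operatorname{Exp}(\theta_{ij}u_{ij}),\qquad\theta_{ij}\in[0,\pi],\quad|u_{ij}|=1.$$

**Problem 1 (Rotation Averaging).** Minimize over $R\in\mathrm{SO}(3)^n$

$$f(R)=\sum_{(i,j)\in\mathcal E}w_{ij}\min\{\rho(\theta_{ij}),\bar\rho_{ij}\},$$

where $\rho(\theta)=\theta^2/2$ (geodesic) or $\rho(\theta)=1-\cos\theta$ (chordal), and $\bar\rho_{ij}\in(0,\rho(\pi))\cup\{\infty\}$.

The *untruncated* case $\bar\rho_{ij}\equiv\infty$ is Problem 1 of [1], with the same Laplacian. Finite thresholds give the truncated least squares cost of [1, Sec. V-D].

Let $r_{ij}=\dot\rho(\theta_{ij})u_{ij}$ on edges below the threshold, and $r_{ij}=0$ on edges above it. The gradient $g=g(R)\in\mathcal H$ is defined by

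$$\langle g,v\rangle=\sum w_{ij}\langle r_{ij},v_j-v_i\rangle.\tag{3}$$

On an edge exactly at the threshold, either value of $r_{ij}$ may be used. For the geodesic cost at $\theta_{ij}=\pi$, either axis may be used. A point is *regular* if no such choice arises. It is *critical* if $g=0$ for some choice. Local minimizers are always regular (Appendix II-A).

### B. Communication and Computation Architecture

As in [1], the vertices are divided among $m$ robots that communicate with a server. The server holds the inter-robot measurements and the estimates at their endpoints, which form the separator set $\mathcal C$. A round is one upload followed by one download.

We use the following result [1, Algorithms 2 and 3, Theorem 2]. Suppose each robot has uploaded an $\epsilon$-approximation of the Schur complement of its local Laplacian onto its separators. Then there is a fixed matrix $\tilde L\approx_\epsilon L$ such that, for any $B\in\mathcal H$, the system $\tilde LV=B$ can be solved in one round with $O(m|\mathcal C|)$ transmitted numbers. If the sparsifiers are random, our results hold on the event that they are $\epsilon$-approximations.

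## IV. Laplacian Bounds Arising from Optimality

At a regular point, let $H$ be the Hessian of $v\mapsto f(v\oplus R)$ at $v=0$. Appendix I shows that its quadratic form is

$$H[v]=\sum w_{ij}(v_j-v_i)^\top S_{ij}(v_j-v_i)+A[v],\qquad A[v]=-\sum w_{ij}\langle r_{ij},v_i\times v_j\rangle,\tag{4}$$

with $S_{ij}\preceq I_3$. At a critical point, (3) shows that adding a constant field to $v$ changes neither $A[v]$ nor $H[v]$. There we define

$$\mu=\min_{0\ne v\in\mathcal H}\frac{H[v]}{\|v\|_L^2},\qquad\nu=\max_{0\ne v\in\mathcal H}\frac{H[v]}{\|v\|_L^2},\qquad\theta_{\max}=\max_{(i,j)\in\mathcal E}\theta_{ij}.$$

A local minimizer is *nondegenerate* if $\mu>0$.

For the untruncated chordal cost, let $P_{ij}=\frac12(E_{ij}+E_{ij}^\top)$ and

$$C[y]=\sum w_{ij}\big(y_i^\top P_{ij}y_i+y_j^\top P_{ij}y_j-2y_j^\top E_{ij}y_i\big).$$

A critical point is *certified* if $C\succeq0$. Up to an orthogonal change of basis, $C$ is the usual dual certificate of the semidefinite relaxation [10, Sec. 4.2]. A certified point is a global minimizer.

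**Theorem 1 (Hessian Bounds at Minimizers).**

(a) *At every regular critical point of Problem 1, $\mu\le1$ and $\nu\le3-2\mu$. In particular, every local minimizer satisfies $0\le H[v]\le3\|v\|_L^2$.*

(b) *At every certified point of the untruncated chordal cost,*

$$\left(\cos\theta_{\max}-\tfrac12\right)\|v\|_L^2\le H[v]\le2\|v\|_L^2.$$

The proof is in Appendix I. Neither bound depends on the size, weights or connectivity of the graph.

**Remark 1 (Connections with prior work).** Theorem 1 of [1] shows that $\mu$ and $\nu$ tend to $1$ as the noise tends to zero on a fixed graph. Part (b) gives a constant-factor comparison wherever the certificate holds and the residuals stay away from $60^\circ$. The certificate may have additional zero eigenvalues.

## V. Algorithms and Performance Guarantees

### A. A Global Laplacian Majorizer

The term $A[v]$ vanishes when all the $v_i$ are parallel. For such fields, the Laplacian bounds the cost itself.

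**Proposition 1 (Single-Axis Majorization).** *For every $R$, every unit vector $a\in\mathbb R^3$ and every $\phi\in\mathbb R^n$,*

$$f(\phi a^\top\oplus R)\le f(R)+\phi^\top g(R)a+\tfrac12\phi^\top L\phi.\tag{5}$$

The proof is in Appendix II-A. Since there are only three orthogonal axes, the best one captures a third of the squared gradient norm.

### B. Collaborative Rotation Averaging

**Algorithm 1 (Rotation Averaging with an Axis Safeguard).** Choose $R^0$ and a step size $\tau>0$, and set up $\tilde L\approx_\epsilon L$. For $k=0,1,\dots$:

1. Compute $g^k=g(R^k)$ and $V=-\tilde L^\dagger g^k$.
2. Let $a$ be a top unit eigenvector of the $3\times3$ matrix $(g^k)^\top\tilde L^\dagger g^k$.
3. Form the *full step* $\tau V\oplus R^k$ and the *axis step* $e^{-\epsilon}Vaa^\top\oplus R^k$.
4. Let $R^{k+1}$ be the candidate of lower cost, breaking ties arbitrarily.

The full step with $\tau=1$ is the iteration analyzed in [1].

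**Theorem 3 (Convergence of Algorithm 1).** *Consider Problem 1 with arbitrary measurements. Let $\epsilon\ge0$, $\tilde L\approx_\epsilon L$ and $\tau>0$.*

(a) *For every $R^0$, the iterates converge to a critical point $\bar R$, and*

$$f(R^{k+1})\le f(R^k)-\tfrac16e^{-2\epsilon}\|g^k\|_{L^\dagger}^2.\tag{6}$$

*In particular, $\min_{k<K}\|g^k\|_{L^\dagger}^2\le6e^{2\epsilon}f(R^0)/K$.*

(b) *Fix the graph, weights and thresholds. For all measurements outside a set of Haar measure zero, every run converges linearly: $\mathbf d(R^k,\bar R)\le c\lambda^k$ for some $c$ and $\lambda<1$ that may depend on the run. For these measurements, every local minimizer of the untruncated cost is nondegenerate.*

(c) *Let $R^\star$ be a nondegenerate local minimizer. If some iterate is sufficiently close to $[R^\star]$, then $[R^k]\to[R^\star]$ and*

$$\limsup_{k\to\infty}\mathbf d([R^k],[R^\star])^{1/k}\le\gamma:=\min\Big\{q,\sqrt{1-\mu e^{-2\epsilon}/3}\Big\}<1,$$

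*where $q=\max\{1-\tau e^{-\epsilon}\mu,\ \tau e^\epsilon\nu-1\}$. The cost gap contracts by a factor of at most $\gamma^2+o(1)$ per iteration. If $q<1$, the same holds for the full step alone, with $q$ in place of $\gamma$.*

(d) *Let $R^\star$ be a nondegenerate local minimizer of the untruncated chordal cost, and let $\tau\le2e^{-\epsilon}$. Put $U_i=R_i^0R_i^{\star\top}$ and $D^2=\frac12\sum w_{ij}\|U_j-U_i\|_F^2$. If*

$$D\le\frac{\mu^{3/2}}{600\sqrt\Omega},\tag{7}$$

*then $[R^k]\to[R^\star]$ and, for every $k\ge0$,*

$$0\le f(R^k)-f(R^\star)\le\big(1-\mu e^{-2\epsilon}/6\big)^k\big(f(R^0)-f(R^\star)\big).$$

We prove Theorem 3 in Appendix II. Part (b) applies with probability one whenever the measurements have a joint density. Examples are Langevin noise of any strength and uniformly distributed outliers.

Substituting Theorem 1(b) into parts (c) and (d) removes all dependence of the rate on the graph.

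**Corollary 1 (Graph-Independent Rate).** *Let $R^\star$ be a certified minimizer of the untruncated chordal cost with $\theta_{\max}\le\theta<\pi/3$. Set $\mu_0=\cos\theta-\frac12$ and $\tau=2/(2e^\epsilon+\mu_0e^{-\epsilon})$. If $D\le\mu_0^{3/2}/(600\sqrt\Omega)$, then for every $\eta\in(0,1)$, Algorithm 1 reduces the cost gap by the factor $\eta$ within $\lceil6e^{2\epsilon}\mu_0^{-1}\ln(1/\eta)\rceil$ iterations. Its asymptotic factor satisfies*

$$\gamma\le\frac{2e^{2\epsilon}-\mu_0}{2e^{2\epsilon}+\mu_0}.$$

For example, $\theta=30^\circ$ and $\epsilon=0$ give $\gamma<0.7$ on every graph.

**Remark 2 (Comparison with the rate in [1]).** The hypotheses of [1, Theorem 3] give $e^{-\delta}\le\mu\le\nu\le e^\delta$. With $\tau=1$, we get $q\le e^{\delta+\epsilon}-1\le c(\delta+\epsilon)$. This improves (1) by a factor of at least $2\sqrt{\kappa_H}$, also for the unmodified iteration. Our one-step contraction is in the cost gap and gives a root rate in distance, while (1) bounds a one-step ratio of distances. For planar rotations, which commute, the proofs of (a) and (c) apply with one column in place of three.

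**Remark 3 (Communication efficiency of Algorithm 1).** Let $B=-g^k$. Use the subscript $\alpha$ for the interior vertices of robot $\alpha$ and $c$ for the separators. In the solver of [1], the server receives $\hat B=B_c-\sum_\alpha L_{c\alpha}L_{\alpha\alpha}^{-1}B_\alpha$ and computes $V_c$. The robots then set $V_\alpha=L_{\alpha\alpha}^{-1}(B_\alpha-L_{\alpha c}V_c)$. Hence

$$B^\top\tilde L^\dagger B=\sum_\alpha B_\alpha^\top L_{\alpha\alpha}^{-1}B_\alpha+\hat B^\top V_c,$$

so one extra $3\times3$ matrix from each robot lets the server compute $a$. The server can also enforce $V\in\mathcal H$, if it receives $\mathbf 1^\top L_{\alpha\alpha}^{-1}L_{\alpha c}$ once and the three numbers $\mathbf 1^\top L_{\alpha\alpha}^{-1}B_\alpha$ in each round.

Step 4 is merged into the next round. Each robot uploads its cost and its message for both candidates, and the server keeps the better one. An iteration therefore takes one round and $O(m|\mathcal C|)$ numbers, with about twice the per-round upload of [1].

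### C. Outlier-Robust Optimization

Parts (a)–(c) of Theorem 3 include truncated least squares. For this cost, [1] uses graduated non-convexity and gives no rate. Algorithm 1 minimizes the truncated cost directly. Because (5) holds with the original weights, the sparsifier need not be rebuilt when the set of rejected edges changes. This is a guarantee about optimization, and it does not assert that the rejected edges are the true outliers.

## VI. Worst-Case Instances

The constants in Theorem 1 are approached on weighted three-dimensional grids.

**Theorem 2 (Sharpness of Theorem 1).** *Consider the untruncated costs.*

(a) *For either cost and every $\mu_0\in(0,1)$, there is a sequence of instances with nondegenerate local minimizers at which $(\theta_{\max},\mu,\nu)\to(0,\mu_0,3-2\mu_0)$. For the chordal cost and $\mu_0>\frac12$, these minimizers are certified.*

(b) *For every $\theta\in[0,\pi/3]$, there is a sequence of chordal instances with certified minimizers at which $(\theta_{\max},\mu)\to(\theta,\cos\theta-\frac12)$.*

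Thus none of the constants $3$, $2$ and $\cos\theta_{\max}-\frac12$ can be improved, and no uniform positive lower bound on $\mu$ survives at $60^\circ$. The theorem also determines how much damping the iteration of [1] needs.

**Corollary 2 (Critical Step Size).** *If $0<\tau\le\frac23e^{-\epsilon}$, the full step alone converges locally and linearly at every nondegenerate local minimizer. If $\tau>\frac23e^{-\epsilon}$, there are an instance and a matrix $\tilde L\approx_\epsilon L$ for which a nondegenerate local minimizer is linearly unstable.*

Both results are proved in Appendix III. In particular, the unit step can be unstable at a local minimizer with arbitrarily small residuals, even without sparsification.

**Remark 4 (Size of the basin).** Take the $n$-cycle, $n\ge3$, with unit weights and identity measurements. The minimizer $R_i^\star=I$ is certified, $\mu=1$ and $\Omega\le n/4$. The point $R_l=\operatorname{Exp}(2\pi le_3/n)$ is critical and not optimal, and it has $D^2=4n\sin^2(\pi/n)\le\pi^2/\Omega$. Hence, for $\mu=1$, the radius in (7) is optimal on cycles up to an absolute constant.

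## VII. Conclusion

A single sparsified Laplacian of any accuracy suffices for convergence to a critical point from every initial guess, at a linear rate for almost all data. Near certified chordal minimizers with residuals bounded away from $60^\circ$, the rate is independent of the graph. We have not optimized the constant or the power of $\mu$ in (7), and we have not evaluated the safeguard experimentally. It remains open whether a basin can be described by a graph-independent angular error at each vertex.

## Appendix I. Analysis of the Hessian

### A. Auxiliary Results

Let $\psi(E)=\rho(\mathbf d(I,E))$, which is invariant under conjugation. Replacing each $R_i$ by $U_iR_i$ replaces $E_{ij}$ by $U_jE_{ij}U_i^\top$. The untruncated edge cost therefore becomes

$$\psi(U_i^\top U_jE_{ij}).\tag{8}$$

Where $\psi$ is smooth, the known derivatives [8], [1, Lemma 2] give, for $E=\operatorname{Exp}(\theta u)$ and $r=\dot\rho(\theta)u$,

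$$\psi(\operatorname{Exp}(x)E)=\psi(E)+\langle r,x\rangle+\tfrac12x^\top Sx+O(|x|^3),$$

$$S=\ddot\rho(\theta)\,uu^\top+\tfrac12\dot\rho(\theta)\cot(\theta/2)\,(I-uu^\top).$$

The eigenvalues of $S$ are $1$ and $\frac\theta2\cot\frac\theta2$ for the geodesic cost. They are $\cos\theta$ and $\frac12(1+\cos\theta)$ for the chordal cost. On truncated edges we put $S=0$. Thus $S\preceq I$ in all cases. Formula (4) follows from (8) and

$$\operatorname{Exp}(-v_i)\operatorname{Exp}(v_j)=\operatorname{Exp}\big(v_j-v_i-\tfrac12v_i\times v_j+O(|v|^3)\big).$$

For the untruncated chordal cost, $E_{ij}=P_{ij}+[r_{ij}]_\times$, where $P=uu^\top+\cos\theta\,(I-uu^\top)$. Since $y_j^\top[r]_\times y_i=\langle r,y_i\times y_j\rangle$,

$$C[y]=\sum w_{ij}(y_j-y_i)^\top P_{ij}(y_j-y_i)+2A[y].\tag{9}$$

So $A$ enters the certificate with twice the weight it has in the Hessian.

**Lemma 1.** *If $A[v]\ge-t\|v\|_L^2$ for all $v$, then $A[v]\le2t\|v\|_L^2$ for all $v$.*

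*Proof.* Let $J_1=\operatorname{diag}(0,1,-1)$, $J_2=\operatorname{diag}(-1,0,1)$ and $J_3=\operatorname{diag}(1,-1,0)$. Then $(J_cy)\times(J_cz)=-\langle e_c,y\times z\rangle e_c$ and $\sum_cJ_c^2=2I$. Therefore

$$-A[v]=\sum_cA[vJ_c]\ge-t\sum_c\|vJ_c\|_L^2=-2t\|v\|_L^2.\qquad\square$$

### B. Proof of Theorem 1

(a) If $v=\phi a^\top$, then $A[v]=0$ and $H[v]\le\|v\|_L^2$. Hence $\mu\le1$. For any $v$, (4) gives

$$A[v]\ge H[v]-\|v\|_L^2\ge-(1-\mu)\|v\|_L^2.$$

Lemma 1 yields $A[v]\le2(1-\mu)\|v\|_L^2$, and so $H[v]\le(3-2\mu)\|v\|_L^2$.

(b) Since $C\succeq0$ and $P_{ij}\preceq I$, (9) gives $A[v]\ge-\frac12\|v\|_L^2$. Lemma 1 yields $A[v]\le\|v\|_L^2$. Now insert these two bounds and $\cos\theta_{\max}I\preceq S_{ij}\preceq I$ into (4). $\square$

## Appendix II. Convergence Analysis

### A. Proof of Proposition 1

We first show that, for all $E$ and $x$,

$$\psi(\operatorname{Exp}(x)E)\le\psi(E)+\langle r,x\rangle+\tfrac12|x|^2.\tag{10}$$

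For the geodesic cost, $E=\operatorname{Exp}(r)$ and

$$\mathbf d(I,\operatorname{Exp}(x)E)=\mathbf d(\operatorname{Exp}(-x),\operatorname{Exp}(r))\le|x+r|.$$

Squaring gives (10). For the chordal cost, $\psi(E)=\frac12(3-\operatorname{tr}E)$. Along $E_s=\operatorname{Exp}(sa)E$ with $|a|=1$, its second derivative is $\frac12\operatorname{tr}((I-aa^\top)E_s)\le1$, which again gives (10). A minimum is bounded by its currently active term, so (10) also holds for the truncated edge cost, with any allowed choice of $r$.

If $U_i=\operatorname{Exp}(\phi_ia)$, then $U_i^\top U_j=\operatorname{Exp}((\phi_j-\phi_i)a)$ exactly. Apply (10) to (8), sum over the edges and use (3). $\square$

At a point that is not regular, two choices that differ on one edge give different values of $g$. One of them is nonzero, and (5) then gives a descent direction. Hence local minimizers are regular.

### B. Proof of Theorem 3(a)

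Write $g=g^k$. The axis step uses $\phi=-e^{-\epsilon}\tilde L^\dagger ga$. By (5) and $L\preceq e^\epsilon\tilde L$, it lowers the cost by at least

$$\tfrac12e^{-\epsilon}a^\top g^\top\tilde L^\dagger ga\ge\tfrac16e^{-\epsilon}\operatorname{tr}(g^\top\tilde L^\dagger g)\ge\tfrac16e^{-2\epsilon}\|g\|_{L^\dagger}^2.$$

This proves (6), and summing (6) gives the bound on the minimum. Also, $\|V\|_L\le e^\epsilon\|g\|_{L^\dagger}$. Both candidate displacements $v\in\mathcal H$ therefore satisfy

$$\|v\|_L\le\max\{1,\tau e^\epsilon\}\,\|g\|_{L^\dagger}.\tag{11}$$

To show that the iterates converge, we adapt the argument of [17]. Let $\bar R$ be an accumulation point, which exists by compactness. Near $\bar R$, each edge cost is a minimum of at most two analytic functions that agree at $\bar R$. At a threshold these are $\psi$ and $\bar\rho_{ij}$. At a geodesic residual of angle $\pi$ they are $\frac12|\operatorname{Log}_\pm|^2$, where $\operatorname{Log}_\pm$ are the local inverses of $\operatorname{Exp}$ at $\pm\pi u$.

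Choosing one function for each edge gives finitely many analytic *branches* $f_l$, all with $f_l(\bar R)=f(\bar R)$. At every nearby point, $f$ and $g$ are the value and gradient of one branch.

The Łojasiewicz inequality (see [17]) states that an analytic function satisfies $|f_l-f_l(\bar R)|^\vartheta\le c_0|\operatorname{grad}f_l|$ near $\bar R$, for some $c_0$ and $\vartheta\in[\frac12,1)$. Taking the worst of the finitely many constants, we get

$$|f(R)-f(\bar R)|^\vartheta\le c_1\|g(R)\|_{L^\dagger}\quad\text{near }\bar R.\tag{12}$$

The numbers $F_k=f(R^k)-f(\bar R)$ decrease to zero. If one of them vanishes, (6) shows that the sequence is constant from then on. Otherwise, whenever $R^k$ is in the neighborhood of (12), concavity together with (6), (12) and (11) gives

$$F_k^{1-\vartheta}-F_{k+1}^{1-\vartheta}\ge(1-\vartheta)\frac{F_k-F_{k+1}}{F_k^\vartheta}\ge c_2\|g^k\|_{L^\dagger}\ge c_3\,\mathbf d(R^k,R^{k+1}),$$

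with $c_2,c_3>0$. Start at an index where both $\mathbf d(R^k,\bar R)$ and $F_k$ are small. By telescoping, the sequence stays in the neighborhood and has finite length, so $R^k\to\bar R$. Finally, $g^k\to0$ and some branch is used infinitely often, so $\bar R$ is critical. $\square$

### C. Proof of Theorem 3(b)

For $\mathcal A\subseteq\mathcal E$, let $f_{\mathcal A}$ be the untruncated cost of the edges in $\mathcal A$. It is invariant under rotating each component of $([n],\mathcal A)$ separately. Call an edge *flipped* if its residual angle is $\pi$.

We use the parametric transversality theorem [18]: if a smooth family of maps is jointly transverse to a submanifold, then almost every member is transverse to it.

**Lemma 2.** *For almost all measurements on $\mathcal A$, at every critical point of $f_{\mathcal A}$ with no flipped edge in $\mathcal A$, the kernel of the Hessian consists only of the rotations of components. For the geodesic cost and almost all measurements, no critical point has a flipped edge in $\mathcal A$.*

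*Proof.* We may treat one component, with $n'$ vertices and $e'$ edges, and fix one of its rotations to be $I$. By (3), criticality means that $(r_{ij})$ lies in a linear space $\mathcal Z$ of dimension $3(e'-n'+1)$.

Call an edge *exceptional* if $|r_{ij}|=\pi$ in the geodesic case, or $|r_{ij}|=1$ in the chordal case. The presence of an exceptional edge confines $r$ to an algebraic subset of $\mathcal Z$, which is proper because it omits $0$. The corresponding pairs $(R,r)$ thus form a set of dimension less than $3(n'-1)+\dim\mathcal Z=3e'$.

The measurements are recovered from $(R,r)$ through $\tilde R_{ij}=R_i^\top E_{ij}^\top R_j$. In the geodesic case this is a smooth map, with $E_{ij}=\operatorname{Exp}(r_{ij})$. In the chordal case without flipped edges, it is one of finitely many semialgebraic maps. In both cases the image is a null set in $\mathrm{SO}(3)^{e'}$, which we discard. This proves the second claim.

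On the open set of pairs $(R,\tilde R)$ with no flipped or exceptional edge, each map $\tilde R_{ij}\mapsto r_{ij}$ is a local diffeomorphism. Indeed, the Jacobian of $\theta u\mapsto\dot\rho(\theta)u$ has the nonzero eigenvalues $\ddot\rho$ and $\dot\rho/\theta$. So $(R,\tilde R)\mapsto g$ is a submersion into the $3(n'-1)$-dimensional space of fields with sum zero. For almost all $\tilde R$, zero is then a regular value of $R\mapsto g$. At a zero, the derivative of this map is the Hessian, which therefore has rank $3(n'-1)$. $\square$

**Lemma 3.** *For almost all measurements and every $\mathcal A$, near each of its critical points $f_{\mathcal A}$ is a constant plus a quadratic form in suitable smooth coordinates. If an edge of $\mathcal A$ is flipped there, the form has a negative direction.*

*Proof.* The Morse–Bott lemma [19] states that near a point of a critical submanifold with nondegenerate normal Hessian, a function equals $\text{const}+\sum_l\pm y_l^2$. Here the $y_l$ are coordinates whose common zero set is the submanifold. Together with Lemma 2, this settles the geodesic case, and the chordal case without flipped edges.

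For the remaining chordal case, fix $\mathcal B\subseteq\mathcal A$ and measurements on $\mathcal A\setminus\mathcal B$ for which Lemma 2 holds. The critical points of $f_{\mathcal A\setminus\mathcal B}$ without flipped edges form isolated orbits $\mathcal O$, of which there are at most countably many.

The rotations of angle $\pi$ form a smooth surface $\Sigma$. It is locally defined by $\chi=0$, where $\chi$ is the scalar part of a unit quaternion, and $\psi=2-2\chi^2$. The map $(R,\tilde R)\mapsto(E_{ij})_{(i,j)\in\mathcal B}$ is a submersion in the measurements on $\mathcal B$. So for almost all of these measurements, its restriction to each $\mathcal O$ is transverse to $\Sigma^{\mathcal B}$. By Fubini's theorem, this holds for almost all measurements and all of the finitely many pairs $\mathcal B\subseteq\mathcal A$.

Now take a critical point of $f_{\mathcal A}$ whose set of flipped edges is $\mathcal B$. Since $r_{ij}=0$ on $\mathcal B$, the point lies on one of the orbits $\mathcal O$. Let $y_l$ be the Morse–Bott coordinates of $f_{\mathcal A\setminus\mathcal B}$. By transversality, the differentials of the $y_l$ and the $\chi_{ij}$ are linearly independent, so these functions extend to a coordinate system. In it,

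$$f_{\mathcal A}=\text{const}+\sum_l\pm y_l^2-2\sum_{(i,j)\in\mathcal B}w_{ij}\chi_{ij}^2.\qquad\square$$

Take measurements for which both lemmas hold for all $\mathcal A$, and consider the branches at the limit $\bar R$. A branch with nonzero gradient satisfies the Łojasiewicz inequality with $\vartheta=\frac12$ trivially. A branch with zero gradient makes $\bar R$ a critical point of some $f_{\mathcal A}$. By Lemma 2 no geodesic edge of $\mathcal A$ is then flipped, so the branch equals $f_{\mathcal A}$ up to a constant. By Lemma 3 it also satisfies the inequality with $\vartheta=\frac12$, as every quadratic form does.

Thus (12) holds with $\vartheta=\frac12$. With (6), this makes $F_k$ decay geometrically. By (6) and (11), $\mathbf d(R^k,R^{k+1})=O(\sqrt{F_k})$, which gives linear convergence.

Finally, by Lemmas 2 and 3, a local minimizer of $f_{\mathcal E}$ has no flipped edge and is nondegenerate. $\square$

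### D. Proof of Theorem 3(c)

The cost, the norm $\|g\|_{L^\dagger}$ and the full step all respect a common left rotation. By the inverse function theorem, every point near $[R^\star]$ is equivalent to some $R=x\oplus R^\star$ with $x\in\mathcal H$ small. With $F=f-f(R^\star)$,

$$F(R)=\tfrac12H[x]+O(|x|^3),\qquad g(R)=Hx+O(|x|^2).$$

As $\mu>0$, the quantities $F(R)$, $|x|^2$ and $\mathbf d([R],[R^\star])^2$ are comparable.

On $\mathcal H$, the operator $\tilde L^\dagger H$ is self-adjoint for the inner product defined by $H$. Its spectrum lies in $[e^{-\epsilon}\mu,e^\epsilon\nu]$. The full step therefore has cost gap

$$\tfrac12H[x-\tau\tilde L^\dagger Hx]+O(|x|^3)\le\big(q^2+O(|x|)\big)F(R).$$

Next, $\|Hx\|_{L^\dagger}^2\ge H[x]^2/\|x\|_L^2\ge\mu H[x]$. By the estimate behind (6), the axis step has cost gap at most $\big(1-\mu e^{-2\epsilon}/3+O(|x|)\big)F(R)$.

Both steps have length $O(|x|)$. Hence a sufficiently small sublevel neighborhood of $[R^\star]$ is invariant, and on it $F$ contracts by $\gamma^2+O(|x|)$. The claims follow. If $q<1$, the same argument applies to the full step alone. $\square$

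### E. Proof of Theorem 3(d)

For any $R$, put $U_i=R_iR_i^{\star\top}$, $F=f(R)-f(R^\star)$ and $\beta(R)=\max_i\mathbf d(U_1,U_i)$. After a common left rotation we may assume that $U_i=\operatorname{Exp}(x_i)$, with $x_1=0$ and $\max_i|x_i|=\beta$.

On $3\times3$ matrices we use the norm $|Y|=\|Y\|_F/\sqrt2$, and we define $\|\cdot\|_L$ for matrix-valued functions accordingly. Then $|[x]_\times|=|x|$, and $D=\|U\|_L$ at $R^0$.

**Lemma 4.** *If $\beta(R)\le\mu/64$, then*

$$0.42\,H[x]\le F\le0.58\,H[x],\qquad\|g(R)\|_{L^\dagger}^2\ge\mu F,\qquad\|x\|_L\le\tfrac{64}{63}\|U\|_L.$$

*Proof.* Evaluate $C$ at $R^\star$. Let $\langle Y,Z\rangle_C$ be the symmetric bilinear form with $\langle Y,Y\rangle_C=\frac12\sum_{c=1}^3C[(Y_i^\top e_c)_i]$. By (8) and the orthogonality of the $U_i$,

$$F=\tfrac12\sum w_{ij}\big(\operatorname{tr}E_{ij}-\operatorname{tr}(U_jE_{ij}U_i^\top)\big)=\tfrac12\langle U,U\rangle_C.$$

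By (9) and criticality, constants lie in the kernel of this form. The proof of Theorem 1(a) gives $-\|y\|_L^2\le A[y]\le2\|y\|_L^2$. So (9) yields $|C[y]|\le5\|y\|_L^2$, and hence

$$|\langle Y,Z\rangle_C|\le5\|Y\|_L\|Z\|_L.$$

Let $X_i=[x_i]_\times$, $Z_i=e^{X_i}-I-X_i$ and $M_i=X_i(e^{X_i}-I)$. The derivative of $e^X$ in the direction $Y$ is $\int_0^1e^{sX}Ye^{(1-s)X}ds$. For skew-symmetric $X$ with $|X|\le\beta$, we have $\|e^{sX}-I\|_2\le s\beta$. On this ball, the maps defining $Z$ and $M$ are therefore Lipschitz with constants $\beta$ and $2\beta$. Thus

$$\|Z\|_L\le\beta\|x\|_L,\qquad\|M\|_L\le2\beta\|x\|_L.$$

The first of these bounds gives the last claim of the lemma.

We have $F=\frac12\langle X+Z,X+Z\rangle_C$, and comparing second-order terms gives $\langle X,X\rangle_C=H[x]$. Differentiating the cost of $sx\oplus R^\star$ at $s=1$ gives $\langle g(R),x\rangle=\langle X+Z,X+M\rangle_C$. Using $\beta\le\mu/64$, $\mu\le1$ and $\mu\|x\|_L^2\le H[x]$, we obtain

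$$\big|F-\tfrac12H[x]\big|\le\tfrac52(2\beta+\beta^2)\|x\|_L^2\le0.08\,H[x],$$

$$\big|\langle g,x\rangle-H[x]\big|\le5(3\beta+2\beta^2)\|x\|_L^2\le0.237\,H[x].$$

The first line is the first claim. For $x\ne0$, the second line gives

$$\|g\|_{L^\dagger}^2\ge\frac{\langle g,x\rangle^2}{\|x\|_L^2}\ge0.763^2\,\mu H[x]\ge\mu F.\qquad\square$$

**An invariant set.** Let $\mathcal K=\{R:\beta\le\mu/64,\ \Omega F\le\mu^3/420^2\}$. On $\mathcal K$, (2) and Lemma 4 give

$$\beta\le\sqrt\Omega\,\|x\|_L\le\sqrt{\frac{\Omega F}{0.42\mu}}\le\frac{1.55\,\mu}{420}<\frac\mu{64}.\tag{13}$$

We claim that $\|g\|_{L^\dagger}^2\le6F$ on $\mathcal K$. Let $a$ be a top unit eigenvector of $g^\top L^\dagger g$, and let $\phi=-L^\dagger ga$. By (5), the cost along the path $s\phi a^\top\oplus R$, $0\le s\le1$, never exceeds $f(R)$. By (13) and continuity, $\beta$ cannot reach $\mu/64$ on this path. The endpoint therefore has a nonnegative cost gap, by Lemma 4. By (5), this gap is at most $F-\frac16\|g\|_{L^\dagger}^2$, which proves the claim.

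Now let $R^k\in\mathcal K$. By (11), the displacement satisfies $\|v\|_L\le2\sqrt{6F}$. Since $\operatorname{Exp}$ is 1-Lipschitz and $\mathbf d$ is bi-invariant, (2) and (13) give

$$\beta(R^{k+1})\le\beta(R^k)+\max_i|v_i-v_1|\le\frac{(1.55+4.9)\,\mu}{420}<\frac\mu{64}.$$

The cost does not increase, so $R^{k+1}\in\mathcal K$.

**Finishing the proof.** At $R^0$, (2) gives $2\sin(\beta/2)=\max_i|U_i-U_1|\le\sqrt\Omega\,D$. By (7), $\beta\le\pi\mu/1200<\mu/64$. Lemma 4 and $\nu\le3$ then give

$$F\le0.58\cdot3\cdot(64/63)^2D^2\le1.8\,D^2.$$

As $1.8/600^2<1/420^2$, we have $R^0\in\mathcal K$. All iterates thus lie in $\mathcal K$, where (6) and Lemma 4 give

$$0\le F(R^{k+1})\le(1-\mu e^{-2\epsilon}/6)\,F(R^k).$$

Since $\|x\|_L^2\le F/(0.42\mu)$ on $\mathcal K$, it follows that $[R^k]\to[R^\star]$. $\square$

## Appendix III. Construction of the Worst-Case Instances

### A. Proof of Theorem 2

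The construction discretizes the classical null Lagrangian

$$T(Y)=(\operatorname{tr}Y)^2-\operatorname{tr}(Y^2)=2\sum_{(a,b,c)}\langle e_c,Ye_a\times Ye_b\rangle,$$

where the sum runs over the cyclic permutations of $(1,2,3)$. Note that $T(Y)\ge-\|Y\|_F^2$ and $T(I)=6$. Fix $t\in(-1,1)$ and $\theta\in[0,\pi/3]$. All limits below are as $N\to\infty$.

**Weights.** Take the grid on $\{-N,\dots,N\}^3$. A unit cube $Q$ of the grid with center $z$ has weight $\omega_Q=1-\|z\|_\infty/N$, and cubes outside the grid have weight $0$. Adjacent cubes differ in weight by at most $1/N$, and $W=\sum_Q\omega_Q$ has order $N^3$. Give each edge the weight

$$w_{ij}=N^{-1/2}+\tfrac14\sum_{Q\supset(i,j)}\omega_Q.$$

Let $v$ be a field and $p$ a corner of $Q$. Let $Y_{Q,p}$ be the matrix whose column $a$ is the forward difference of $v$ along the edge of $Q$ through $p$ parallel to $e_a$. Write $\mathcal I(\Phi)=\frac18\sum_{Q,p}\omega_Q\Phi(Y_{Q,p})$. Each edge of a cube has two corners, so

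$$\|v\|_L^2=\mathcal I(\|\cdot\|_F^2)+N^{-1/2}\sum|v_j-v_i|^2.$$

**Residuals.** For every cube $Q$ and each of its faces normal to $e_c$, send the vector-valued flow $-\frac t2\omega_Qe_c$ around the face, counterclockwise about $+e_c$. Let $w_{ij}s_{ij}$ be the total flow on the edge $(i,j)$. This flow has zero divergence.

On a given edge, the four incident cubes contribute to each component in adjacent pairs of opposite sign. Hence $|w_{ij}s_{ij}|\le\sqrt2/N$, and $|s_{ij}|\le\sqrt{2/N}$.

Around a face normal to $e_c$, direct expansion gives

$$\sum_{i\to j}v_i\times v_j=\tfrac12\sum_pY_{Q,p}e_a\times Y_{Q,p}e_b,$$

where $p$ runs over the four corners of the face. Summing over faces and cubes,

$$-\sum w_{ij}\langle s_{ij},v_i\times v_j\rangle=t\,\mathcal I(T).$$

Replace each edge parallel to $e_a$ by two parallel edges of half the weight. Choose their measurements so that, at $R^\star=(I,\dots,I)$, the residual vectors are $s_{ij}\pm\dot\rho(\theta)e_a$ and the residual angles are below $\pi/2$. This is possible for large $N$. Then $R^\star$ is critical, $A[v]=t\,\mathcal I(T)$, and the residuals tend uniformly to $\operatorname{Exp}(\pm\theta e_a)$.

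The field $v^\circ_p=p$ has $Y_{Q,p}=I$. Therefore

$$\frac{A[v^\circ]}{\|v^\circ\|_L^2}=\frac{6tW}{3W+O(N^{5/2})}\to2t.\tag{14}$$

**Part (a).** Take $\theta=0$ and $t=1-\mu_0$. Then $S_{ij}\to I$ uniformly and $A[v]\ge-t\|v\|_L^2$, so $\mu\ge1-t-o(1)$. In particular, $R^\star$ is a nondegenerate local minimizer for large $N$. By (14), $\nu\ge1+2t-o(1)$. Since $\nu\le3-2\mu$, it follows that $(\mu,\nu)\to(1-t,1+2t)$.

For the chordal cost, (9) gives $C[v]\ge(1-2t-o(1))\|v\|_L^2$. So $R^\star$ is certified for large $N$ if $t<\frac12$.

**Part (b).** Take the chordal cost and $-\frac14<t<0$. Up to $o(1)\|v\|_L^2$, the first sum in (9) is at least

$$\mathcal I(\Pi)+\cos\theta\,N^{-1/2}\sum|v_j-v_i|^2,\qquad\Pi(Y)=\sum_aY_{aa}^2+\cos\theta\sum_{a\ne b}Y_{ab}^2.$$

Because $\cos\theta\ge\frac12$,

$$T(Y)=\sum_{a\ne b}(Y_{aa}Y_{bb}-Y_{ab}Y_{ba})\le2\sum_aY_{aa}^2+\sum_{a\ne b}Y_{ab}^2\le2\Pi(Y).$$

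Hence $C[v]\ge\big((1+4t)\cos\theta-o(1)\big)\|v\|_L^2$, and $R^\star$ is certified for large $N$.

On an edge parallel to $e_a$, the difference of $v^\circ$ is $\pm e_a$, and $e_a^\top S_{ij}e_a\to\cos\theta$. With (14), this gives $\mu\le\cos\theta+2t+o(1)$. Let $t\downarrow-\frac14$ along a diagonal sequence. Theorem 1(b) supplies the matching lower bound. $\square$

### B. Proof of Corollary 2

If $\tau\le\frac23e^{-\epsilon}$, Theorem 1(a) gives $\tau e^\epsilon\nu\le2-\frac43\mu<2$. Thus $q<1$, and Theorem 3(c) applies.

If $\tau>\frac23e^{-\epsilon}$, Theorem 2(a) provides a nondegenerate local minimizer with $\tau e^\epsilon\nu>2$. Take $\tilde L=e^{-\epsilon}L$. In the coordinates $x\in\mathcal H$, the derivative of the full step is $I-\tau\tilde L^\dagger H$. It has the eigenvalue $1-\tau e^\epsilon\nu<-1$. $\square$
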